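# Which inverse regression algorithms are maximum likelihood procedures?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an estimate a maximum likelihood procedure if, at every sample where it is defined, it is the maximum likelihood subspace of some sufficient dimension reduction model. The model need not be parametric or regular. With at least three sufficiently large slices and a subspace of codimension at least two, neither sliced average variance estimation nor directional regression is such a procedure. We then take $H\geqslant3$ equal slices, $p\geqslant2H$ covariates, and any equivariant kernel matrix that is polynomial in the first two standardized slice moments and symmetric in the slices. If its leading direction is a maximum likelihood procedure for arbitrarily large samples, then it is the leading direction of sliced inverse regression.

*Keywords:* Sliced inverse regression; Sliced average variance estimation; Directional regression; Maximum likelihood estimates

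## 1. Introduction

Sufficient dimension reduction seeks a subspace of small dimension $K$ such that a response $y$ depends on the covariates $\mathbf x\in\mathbb R^p$ only through their projection on that subspace. The most widely used estimates group the observations into slices according to $y$, combine the slice moments into a symmetric *kernel matrix*, and retain its leading eigenvectors. Sliced inverse regression (SIR; Li, 1991) uses the slice means. Sliced average variance estimation (SAVE; Cook and Weisberg, 1991), SIR-II (Li, 1991), directional regression (DR; Li and Wang, 2007) and the hybrids of Ye and Weiss (2003) also use second moments.

Szretter and Yohai (2009) proved that SIR is exactly the maximum likelihood estimate of a normal model with a common covariance matrix. Closely related results are due to Cook (2007), Cook and Forzani (2008) and Bernard-Michel et al. (2009). It is natural to ask whether the other algorithms have likelihoods of their own.

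The obvious candidate for SAVE, a normal model with unequal covariance matrices, leads to a different estimate (Zhu and Hastie, 2003; Cook and Forzani, 2009). That settles the question for one model only. Likelihoods have since been built from elliptical distributions (Bura and Forzani, 2015), exponential families (Bura et al., 2016) and normalizing flows (Dong et al., 2026). We know of no earlier result that excludes every reduction model.

We prove two results of this kind, under the conditions on dimensions and slices given in Section 3. First, no reduction model has SAVE, SIR-II or DR as its maximum likelihood estimate at every sample. Second, among polynomial kernels that treat equal slices symmetrically, the only leading direction with such a model is that of SIR. Within this class, the theorem of Szretter and Yohai has no analogue for a different estimate.

The classical characterizations of Teicher (1961) and Duerinckx et al. (2014) also start from an estimate and ask for its model, within families such as those of location or scale. Our argument borrows two ideas from other fields. Conitzer and Sandholm (2005) pooled data sets to show that certain voting rules are not maximum likelihood estimates. Exchanges of points that preserve projections are familiar from discrete tomography (Ryser, 1957). Here the exchanges neutralize arbitrary nuisance parameters, which makes pooling possible. Pooling yields an estimating equation, and the orthogonality of eigenvectors then determines its form.

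Section 2 defines the algorithms and the models, and Section 3 presents the results. All proofs are in the Appendix.

## 2. Kernel matrix algorithms and reduction models

Let $\mathbf x_{hj}$, $1\leqslant j\leqslant n_h$, be the observations in slice $h$, $1\leqslant h\leqslant H$. Put $N=\sum_h n_h$ and $f_h=n_h/N$. The proportions $f_h$ are held fixed. Write $\overline{\mathbf x}$ and $\widehat\Psi$ for the overall mean and covariance matrix, with divisor $N$. A kernel matrix algorithm has three steps.

1. Compute $\mathbf z_{hj}=\widehat\Psi^{-1/2}(\mathbf x_{hj}-\overline{\mathbf x})$.
2. Form $X=(\mathbf m_h,D_h)_{1\leqslant h\leqslant H}$, where
$$\mathbf m_h=\frac1{n_h}\sum_j\mathbf z_{hj},\qquad D_h=\frac1{n_h}\sum_j\mathbf z_{hj}\mathbf z_{hj}'-I .$$
3. Let $\mathscr E_K(X)$ be spanned by the eigenvectors of a symmetric matrix $M(X)$ for its $K$ largest eigenvalues. The estimate is $\widehat\Psi^{-1/2}\mathscr E_K(X)$.

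The array $X$ lies in the vector space $\mathscr X$ defined by $\sum f_h\mathbf m_h=\mathbf 0$ and $\sum f_hD_h=0$, with each $D_h$ symmetric. The standardized slice covariance matrices are $\Delta_h=I+D_h-\mathbf m_h\mathbf m_h'$. We regard the estimate as defined on the open set $\mathscr D_K\subset\mathscr X$ where every $\Delta_h$ is positive definite and the $K$th eigenvalue of $M(X)$ exceeds the next one.

An orthogonal matrix $Q$ acts by $QX=(Q\mathbf m_h,QD_hQ')_h$. We call $M$ a *polynomial kernel* if its entries are polynomials on $\mathscr X$, of any degree, and $M(QX)=QM(X)Q'$ for all such $Q$. For equal slices, we call it *exchangeable* if it is unchanged by permutations of the slices. With $\Phi=\sum f_h\mathbf m_h\mathbf m_h'$ and $\overline\Delta=\sum f_h\Delta_h$, the standard examples are
$$M_{\rm SIR}=\Phi,\qquad M_{\rm SAVE}=\sum f_h(I-\Delta_h)^2,\qquad M_{\rm II}=\sum f_h(\Delta_h-\overline\Delta)^2,$$
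$$M_{\rm DR}=2\sum f_hD_h^2+2\Phi^2+2\operatorname{trace}(\Phi)\,\Phi .$$

A *reduction model of dimension $K$* is indexed by an arbitrary set $\Theta$. Each $\theta\in\Theta$ specifies a $K$-dimensional subspace $\mathscr V(\theta)$ and, for slice $h$, a density of the form
$$g_h(P_{\mathscr V(\theta)}\mathbf x;\theta)\,b(\mathbf x;\theta).\tag{1}$$
Here $P_{\mathscr V}$ is the orthogonal projection on $\mathscr V$, and $g_h$ and $b$ are finite and nonnegative. This is the factorization which expresses that $P_{\mathscr V(\theta)}\mathbf x$ is sufficient for the slice. The likelihood $L(\theta)$ is the product of (1) over the observations.

**Definition.** The algorithm is a *maximum likelihood procedure* for given $K$ and $N$ if there is a reduction model of dimension $K$ with the following property. At every sample where the estimate is defined, $L$ attains its supremum, and $\mathscr V(\theta)$ equals the estimate for every maximizer $\theta$.

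The model may change with $N$. We never use the fact that (1) integrates to one, so models for the slice given $\mathbf x$, priors and penalties are also covered.

SIR satisfies the definition. In the normal model of Szretter and Yohai (2009), let the reduction be $\Gamma'\mathbf z$ with $\Gamma'\Gamma=I_K$. The profile likelihood is proportional to $|I-\Gamma'\Phi\Gamma|^{-N/2}$, whether or not $\Phi$ is singular (see also Cook and Forzani, 2008).

## 3. Kernel matrix estimates as maximum likelihood procedures

A small example shows the first obstruction.

**Example.** Let $p=3$, $H=4$, $K=1$ and $n_h=12$. Put the eight points $\pm\mathbf e_1\pm\mathbf e_3$, $\pm\mathbf e_2\pm\mathbf e_3$ in every slice, and complete the slices in two ways.

| | Slice 1 | Slice 2 | Slice 3 | Slice 4 |
|---|---|---|---|---|
| First sample | $\pm(\mathbf e_1+\mathbf e_3)$, twice | $\pm(\mathbf e_1-\mathbf e_3)$, twice | $\pm\mathbf e_2\pm\mathbf e_3$ | $\pm\mathbf e_2\pm\mathbf e_3$ |
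| Second sample | $\pm\mathbf e_1\pm\mathbf e_3$ | $\pm\mathbf e_1\pm\mathbf e_3$ | $\pm(\mathbf e_2+\mathbf e_3)$, twice | $\pm(\mathbf e_2-\mathbf e_3)$, twice |

The SAVE matrices are $\operatorname{diag}(2,1,1)/9$ and $\operatorname{diag}(1,2,1)/9$, so SAVE selects $\mathbf e_1$ in the first sample and $\mathbf e_2$ in the second. The samples contain the same points and, slice by slice, the same values of $(x_1,x_2)$. By (1), a parameter whose subspace is spanned by $\mathbf e_1$ or by $\mathbf e_2$ has the same likelihood in both. Hence no model can strictly prefer $\mathbf e_1$ in one sample and $\mathbf e_2$ in the other.

**Theorem 1.** *Let $H\geqslant3$, $1\leqslant K\leqslant p-2$ and $n_h\geqslant5Hp$ for all $h$. Suppose that $M(X)$ is a positive multiple of $\sum f_hD_h^2$ whenever all the $\mathbf m_h$ vanish. Then the algorithm is not a maximum likelihood procedure. In particular, this holds for SAVE, SIR-II and DR.*

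The next theorem applies to every polynomial kernel.

**Theorem 2.** *Let $H\geqslant2$ and $p\geqslant2H$, and let $M$ be a polynomial kernel with $\mathscr D_1$ nonempty. Suppose that the algorithm is a maximum likelihood procedure for $K=1$ and infinitely many $N$. Then at least one of the following holds.*

(a) *There are constants $c_h$ and $A_{hl}=A_{lh}$ such that*
$$G(X)=\sum_hc_hD_h+\sum_{h,l}A_{hl}\mathbf m_h\mathbf m_l'\tag{2}$$
*is not always a multiple of $I$ and, for every $X\in\mathscr D_1$, the line $\mathscr E_1(X)$ is spanned by an eigenvector of $G(X)$ for its largest or its smallest eigenvalue.*

(b) *The projection on $\mathscr E_1(X)$ equals a rational function of $X$ on a dense subset of $\mathscr D_1$.*

Thus, unless the direction can be computed without an eigenvalue problem, it comes from a matrix that is linear in the second moments. Symmetry among the slices leaves a single possibility.

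**Theorem 3.** *Under the assumptions of Theorem 2, suppose also that $H\geqslant3$, that the slices are equal and that $M$ is exchangeable. Then:*

(a) *For every $X\in\mathscr D_1$, the line $\mathscr E_1(X)$ is spanned by an eigenvector of $\Phi$ for its largest eigenvalue. The estimate is therefore a leading SIR direction.*

(b) *For every $X$, each eigenvector of $\Phi$ with a nonzero eigenvalue is an eigenvector of $M(X)$.*

Theorem 3 uses the likelihood only for $K=1$. It makes no claim about the order of the later eigenvectors.

**Remark 1.** Both restrictions on the algorithm are needed. The estimate of Cook and Forzani (2009) maximizes a likelihood and treats the slices symmetrically, but it is not defined by a polynomial kernel. To see that exchangeability is needed, take known weights $w_h>0$. Let $\boldsymbol\beta'\mathbf x$ be $\mathrm N(\mu_h,\sigma^2/w_h)$ in slice $h$, and let the other coordinates have a common normal linear regression on it. In standardized coordinates, the profile likelihood of a unit vector $\mathbf v$ is a decreasing function of $\sum f_hw_h\mathbf v'\Delta_h\mathbf v$. So the kernel $-\sum f_hw_h\Delta_h$ gives a maximum likelihood procedure. Both terms of (2) occur in it when the weights are unequal.

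**Remark 2.** The proofs use samples with tied projections, and this is unavoidable when the model is arbitrary. Given any estimate, create one parameter $\theta$ for each sample whose projections on the estimate are distinct, and let $\mathscr V(\theta)$ be that estimate. Let $g_h$ equal $2$ at the projected points of slice $h$ and $1$ elsewhere. Let $b$ be a normal density bounded by $1/2$, redefined as $1$ at the $N$ points. At such a sample, the likelihood reaches its maximum $2^N$ only at the sample's own parameter. On the other hand, if a model's maximum likelihood subspace is unique and continuous in the sample, then disagreement at one sample extends to an open set of samples.

## Appendix

We say that $X$ and $X^*$ *agree on* a subspace $\mathscr U$ if $P_{\mathscr U}\mathbf m_h=P_{\mathscr U}\mathbf m_h^*$ and $P_{\mathscr U}D_hP_{\mathscr U}=P_{\mathscr U}D_h^*P_{\mathscr U}$ for all $h$.

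**Lemma 1.** *Suppose that the algorithm is a maximum likelihood procedure for $K$ and $N$, with all $n_h\geqslant5Hp$. Put $k=2(H-1)(2p+1)$, and let $X_0$ be a point at which*
$$I+D_h-\frac{n_h}{n_h-k}\mathbf m_h\mathbf m_h'\quad\text{is positive definite for every }h.\tag{3}$$
*Then the following hold for all $X,X^*\in\mathscr D_K$ sufficiently close to $X_0$.*

(a) *If $X$ and $X^*$ agree on $\mathscr E_K(X)+\mathscr E_K(X^*)$, then $\mathscr E_K(X)=\mathscr E_K(X^*)$.*

(b) *If they agree on $\mathscr V=\mathscr E_K(X)=\mathscr E_K(X^*)$ and their midpoint lies in $\mathscr D_K$, then $\mathscr E_K((X+X^*)/2)=\mathscr V$.*

**Proof.** Suppose that $X\neq X^*$ agree on $\mathscr U$. Put $\Pi=I-P_{\mathscr U}$, $X^*-X=(\delta\mathbf m_h,\delta D_h)_h$ and $\tau=\|X^*-X\|^{1/2}$. For $h<H$ and $1\leqslant i\leqslant p$, define
$$\mathbf r_{hi}=\frac{n_h}{8\tau}(I-\Pi/2)\,\delta D_h\mathbf e_i .$$
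For $\sigma=\pm1$, let $\mathscr P_h^\sigma$ be the list of $2p+1$ points
$$\sigma n_h\delta\mathbf m_h/4,\qquad \pm(\mathbf r_{hi}+\sigma\tau\Pi\mathbf e_i),\quad 1\leqslant i\leqslant p .$$
All these points are $O(\tau)$, and $\mathscr P_h^+$ and $\mathscr P_h^-$ have the same projections on $\mathscr U$. Replacing $\mathscr P_h^-$ by $\mathscr P_h^+$ increases $\sum\mathbf x$ by $n_h\delta\mathbf m_h/2$. It increases $\sum\mathbf x\mathbf x'$ by
$$\frac{n_h}2\left\{\Pi\,\delta D_h(I-\Pi/2)+(I-\Pi/2)\,\delta D_h\Pi\right\}=\frac{n_h}2\,\delta D_h .$$

For each $h<H$, put two copies of $\mathscr P_h^-$ in slice $h$ and two copies of $\mathscr P_h^+$ in slice $H$. At least $n_h-k\geqslant p+1$ places remain in each slice. Any mean and any positive definite covariance matrix can be realized by that many points. By (3), we can therefore fill these places so that slice $h$ has mean $\mathbf m_h$ and second moment $I+D_h$. The resulting sample is already standardized and has array $X$.

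For every $h<H$, exchange $j$ copies of $\mathscr P_h^-$ with $j$ copies of $\mathscr P_h^+$, where $j=0,1,2$. This gives three samples with arrays $X$, $(X+X^*)/2$ and $X^*$. Their likelihoods satisfy
$$L_1(\theta)^2=L_0(\theta)L_2(\theta)\quad\text{for every }\theta,$$
and, by (1),
$$L_0(\theta)=L_1(\theta)=L_2(\theta)\quad\text{whenever }\mathscr V(\theta)\subset\mathscr U .$$

Take $\mathscr U=\mathscr E_K(X)+\mathscr E_K(X^*)$, and let $\theta$ and $\theta^*$ maximize $L_0$ and $L_2$. Then $L_0(\theta^*)=L_2(\theta^*)\geqslant L_2(\theta)=L_0(\theta)$. So $\theta^*$ also maximizes $L_0$, which proves (a). It follows that $\theta^*$ maximizes $L_1=(L_0L_2)^{1/2}$, which proves (b). $\square$

**Proof of Theorem 1.** Since $H\geqslant3$, there are $\mathbf c,\mathbf d\in\mathbb R^H$ such that $\mathbf 1,\mathbf c,\mathbf d$ are orthonormal for the weights $f_h$. Let
$$C_0=\operatorname{diag}(1,-1,0,2I_{K-1},0_{p-K-2}),\qquad C_i=\mathbf e_i\mathbf e_3'+\mathbf e_3\mathbf e_i',\quad i=1,2 .$$
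Define $X_i$ by $\mathbf m_h=\mathbf 0$ and $D_h=\varepsilon(c_hC_0+d_hC_i)$. Then $M(X_i)$ is a positive multiple of the diagonal matrix $C_0^2+C_i^2$. For small $\varepsilon>0$ we have $X_i\in\mathscr D_K$ and
$$\mathscr E_K(X_i)=\operatorname{span}(\mathbf e_i,\mathbf e_4,\ldots,\mathbf e_{K+2}).$$
These two subspaces differ, yet $X_1$ and $X_2$ agree on their sum. This contradicts Lemma 1(a) with $X_0=0$. $\square$

From now on we assume the hypotheses of Theorem 2. Each point of $\mathscr D_1$ satisfies (3) for large $N$, so Lemma 1 applies near it. Locally, $\mathscr E_1(X)$ is spanned by a unit vector $\mathbf v(X)$ that is analytic in $X$.

Let $\mathscr C=\{a\in\mathbb R^H:\sum f_ha_h=0\}$. For a unit vector $\mathbf v$, put
$$u(X,\mathbf v)=(a,s)\in\mathscr C^2,\qquad a_h=\mathbf v'\mathbf m_h,\quad s_h=\mathbf v'D_h\mathbf v .$$
For $\xi=(\gamma,\alpha)\in\mathscr C^2$, put
$$\lambda=\gamma'a+\alpha's,\qquad R(X,\mathbf v,\xi)=\sum_h(\gamma_h\mathbf m_h+\alpha_hD_h\mathbf v)-\lambda\mathbf v\in\mathbf v^\perp .$$
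Finally, define the affine space
$$\mathscr F(\mathbf v,u,\xi)=\{X\in\mathscr X:\ u(X,\mathbf v)=u,\ R(X,\mathbf v,\xi)=\mathbf 0\}.$$

**Lemma 2.** *On a dense open subset of $\mathscr D_1$, the locally defined map $\psi(X)=(\mathbf v(X),u(X,\mathbf v(X)))$ is a submersion. Its level set through $X$ coincides near $X$ with $\mathscr F(\psi(X),\xi_X)$, where $\xi_X\neq0$ is locally analytic and satisfies $(\alpha,\lambda)\neq0$.*

**Proof.** We work on the dense open set where $\psi$ has locally constant rank and the $\mathbf m_h$ span a space of dimension $H-1$. Within a small ball, each level set is a closed submanifold, and it contains midpoints by Lemma 1(b). It is therefore convex, and open in its affine hull $X+\mathscr L$.

Put $r=p-1\geqslant3$ and $\mathbf v=\mathbf v(X)$. The space $\mathscr L$ has codimension at most $r$ in
$$\{Y\in\mathscr X:u(Y,\mathbf v)=0\}\cong(\mathbb R^r\otimes\mathscr C^2)\oplus(\mathscr S_0\otimes\mathscr C)\oplus\mathscr C .\tag{4}$$
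Here $\mathscr S_0$ is the space of traceless symmetric $r\times r$ matrices. The first summand holds the components of $\mathbf m_h$ and $D_h\mathbf v$ in $\mathbf v^\perp$. The other two hold the traceless parts and the traces of the blocks of the $D_h$ on $\mathbf v^\perp$.

By equivariance, small rotations fixing $\mathbf v$ map a relatively open part of the level set into the level set. Hence $X+\mathscr L$ and $\mathscr L$ are invariant under $SO(r)$. The representations $\mathbb R^r$, $\mathscr S_0$ and $\mathbb R$ are absolutely irreducible and inequivalent, and $\dim\mathscr S_0>r$. So $\mathscr L$ splits along (4), contains the second summand, and meets the first in $\mathbb R^r\otimes\mathscr W$, where $\mathscr W\subset\mathscr C^2$ has codimension zero or one.

Suppose that the codimension is zero. We can then move $X$ within the level set so that $\xi\mapsto R(X,\mathbf v,\xi)$ is injective. The map $\mathbf w\mapsto u(X,\mathbf w)$ on the sphere is then a submersion at $\mathbf v$. Since $r>2(H-1)$, there are unit vectors $\mathbf w\ne\mathbf v$, arbitrarily close to $\mathbf v$, with $u(X,\mathbf w)=u(X,\mathbf v)$. Take a small rotation $Q$ with $Q\mathbf w=\mathbf v$. Rotations preserve the traces of the $D_h$, so $QX-X$ lies in the first two summands of (4), and hence in $\mathscr L$. Therefore $\mathbf v(QX)=\mathbf v$. But equivariance gives $\mathbf v(QX)=Q\mathbf v\neq\mathbf v$, a contradiction.

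Thus $\mathscr W=\xi_X^\perp$ for some $\xi_X\neq0$. This uses all the available codimension, so $\psi$ is a submersion and $\mathscr L=\mathscr F(\mathbf v,0,\xi_X)$. Since $QX-X\in\mathscr L$ for all $Q\in SO(r)$, the vector $R(X,\mathbf v,\xi_X)$ is fixed by $SO(r)$ and must vanish.

The space $\mathscr L=\ker d\psi$ varies analytically, so $\xi_X$ can be chosen analytically. Finally, if $\alpha=0$, then $\lambda\mathbf v=\sum\gamma_h\mathbf m_h\neq\mathbf 0$ by the condition on the span of the $\mathbf m_h$. $\square$

We now allow complex entries. Transposition involves no conjugation, and a unit vector satisfies $\mathbf v'\mathbf v=1$. Equivariance of $M$ is a polynomial identity, so it extends to the complex orthogonal group. That group is transitive on unit vectors.

Call a pair $(u,\xi)$ with $\xi\ne0$ *admissible* if $\mathbf v$ is an eigenvector of $M(X)$ for every $X\in\mathscr F(\mathbf v,u,\xi)$, and its eigenvalue is algebraically simple for at least one such $X$. The choice of the unit vector $\mathbf v$ is immaterial. The pairs given by Lemma 2 are admissible, because a polynomial identity on an open part of a real affine space holds on its complexification.

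Let $\xi(u)$ be holomorphic on an open set, with every $(u,\xi(u))$ admissible. A *root at $X$* is a zero of the tangent vector field
$$\mathbf w\mapsto R\big(X,\mathbf w,\xi(u(X,\mathbf w))\big),$$
defined at the unit vectors for which $u(X,\mathbf w)$ lies in that open set. Every root is an eigenvector of $M(X)$. A root is *regular* if the derivative of the field there is invertible. Regular roots are locally unique and persist under small changes of $X$.

**Lemma 3.** *Let $\mathbf w$ be a regular root at $X$, and let $X\in\mathscr F(\mathbf v,u^*,\xi^*)$ with $(u^*,\xi^*)$ admissible. Then $\mathbf v=\pm\mathbf w$ or $\mathbf v'\mathbf w=0$.*

**Proof.** Suppose not. The eigenvalue of $\mathbf v$ is simple on a dense subset of $\mathscr F(\mathbf v,u^*,\xi^*)$. Move $X$ slightly into that subset. The perturbed root is an eigenvector that is neither parallel nor orthogonal to $\mathbf v$. Since $M(X)$ is symmetric, it has the same eigenvalue as $\mathbf v$, which contradicts simplicity. $\square$

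We use two standard facts (Marker, 2002, Section 3.2). First, a subset of $\mathbb C^n$ defined by polynomial equations, logical connectives and quantifiers is a finite union of differences of algebraic sets. If it has an interior point, it therefore contains a nonempty Zariski open set. Second, a function whose graph is such a set is rational on each piece of a finite partition of its domain into such sets.

**Lemma 4.** *There are a nonempty Zariski open set $\mathscr O$ and a real polynomial map $\xi(u)=(\gamma(u),\alpha(u))$, whose entries have no common factor, with the following properties.*

(a) *For $u\in\mathscr O$, we have $(\alpha(u),\lambda(u))\neq0$, and $(u,\xi)$ is admissible exactly when $\xi$ is a nonzero multiple of $\xi(u)$.*

(b) *For $X$ in a dense open subset of $\mathscr D_1$, the vector $\mathbf v(X)$ is a regular root for this map on $\mathscr O$.*

**Proof.** Take an analytic local section of $\psi$ with $\mathbf v$ fixed. Lemma 2 gives admissible pairs $(u,\xi_0(u))$, analytic in $u$, with $(\alpha,\lambda)\ne0$. By analytic continuation of the eigenvector identity, and by continuity, these properties hold on a complex open set.

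Fix $u$ in that set. Define $X^0$ by $\mathbf m_h=a_h\mathbf v$ and $D_h=s_h\mathbf v\mathbf v'+Z_h$, where $Z_h\mathbf v=\mathbf 0$. Then $\mathbf v$ is a root at $X^0$, with derivative
$$\sum_h\alpha_hZ_h-\lambda I\tag{5}$$
on $\mathbf v^\perp$. Since $(\alpha,\lambda)\neq0$, we can choose the $Z_h$ to make this invertible.

Suppose that $(u,\xi^*)$ is admissible and $\xi^*$ is not proportional to $\xi_0(u)$. The space $\mathscr F(\mathbf v,u,\xi^*)$ contains $X^0$. It also contains arbitrarily close points $X$ with $R(X,\mathbf v,\xi_0(u))\ne\mathbf 0$. At such a point there is a regular root close to $\mathbf v$ but different from it, contrary to Lemma 3.

Hence the admissible line is unique for an open set of $u$. By the two facts above, it is unique and rational on a nonempty Zariski open set. Clearing denominators and common factors gives $\xi(u)$, which is unique up to a constant. Complex conjugation preserves admissibility, so the coefficients can be taken real. Shrinking $\mathscr O$ gives (a).

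Since $\psi$ is a submersion, $u(X,\mathbf v(X))\in\mathscr O$ on a dense open set, and there $\mathbf v(X)$ is a root. Differentiate the root equation with respect to $X$ along (4). The partial derivative in $X$ maps onto $\mathbf v^\perp$, so the partial derivative in $\mathbf v$ does too. This proves (b). $\square$

Give the variables $a$ weight one and the variables $s$ weight two. Write $\xi=\sum_{j\geqslant1}\xi^{(j)}$, where $\gamma^{(j)}$ is homogeneous of weight $j-1$ and $\alpha^{(j)}$ of weight $j-2$. Let $\lambda^{(j)}$ be the corresponding part of $\lambda$.

**Lemma 5.** *One of the following holds.*

(i) *$\xi(u)=(Aa,c)$, where $A$ is a symmetric operator on $\mathscr C$, $c\in\mathscr C$ and $\lambda\not\equiv0$.*

(ii) *$\xi=\xi^{(1)}+\xi^{(3)}$ and $\lambda^{(3)}\equiv0$.*

**Proof.** Let $\mathbf v_t=\mathbf e_1\cos t+\mathbf e_2\sin t$ and $\zeta=e^{it}$. Then $u(X,\mathbf v_t)$ has the form
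$$a=a_+\zeta+a_-\zeta^{-1},\qquad s=s_+\zeta^2+s_0+s_-\zeta^{-2},$$
and the five coefficient vectors can be prescribed freely. The component of the vector field along $d\mathbf v_t/dt$ is $iF(\zeta)/2$, where $F$ is the Laurent polynomial
$$F(\zeta)=\zeta\left\{2\gamma(u)'\frac{da}{d\zeta}+\alpha(u)'\frac{ds}{d\zeta}\right\}.\tag{6}$$

*Step 1: the zeros of $F$.* For fixed $\zeta\neq0$, the linear map from the five vectors to $(u,du/d\zeta)$ is onto. The entries of $\xi$ have no common factor, so the conditions $u\notin\mathscr O$ and $F=0$ together have codimension at least two. Thus, for almost every choice of the five vectors, all nonzero zeros of $F$ have $u\in\mathscr O$. When $u\in\mathscr O$, the derivative of $F$ with respect to the five vectors is nonzero. By Sard's theorem, these zeros are also simple for almost every choice.

Make such a choice. Take the $\mathbf m_h$ in the plane of $\mathbf e_1,\mathbf e_2$, and take the $D_h$ block diagonal, with blocks $Z_h$ on the orthogonal complement. Each zero of $F$ gives a root. The derivative at that root is block diagonal, with one block $(i/2)\,dF/dt\neq0$ and the other of the form (5). For generic $Z_h$, all these roots are regular. By Lemma 3, the ratio of any two zeros of $F$ lies in $\{\pm1,\pm i\}$.

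Let $d$ be the largest power of $\zeta$ whose coefficient in $F$ is not identically zero. Interchanging the subscripts $+$ and $-$ shows that the smallest is $-d$. So $F$ generically has $2d$ nonzero zeros, and $d\leqslant2$. If $d=2$, then $F$ is generically a multiple of $\zeta^{-2}(\zeta^4-\zeta_0^4)$. We conclude that
$$d\leqslant2,\quad\text{and if }d=2\text{ the constant term of }F\text{ vanishes identically.}\tag{7}$$

*Step 2: the homogeneous parts.* Put $\epsilon=\zeta^{-2}$ and $\tilde u=(a_++\epsilon a_-,\ s_++\epsilon s_0+\epsilon^2s_-)$. The contribution of $\xi^{(j)}$ to $F$ is
$$2\zeta^j\Big[\lambda^{(j)}(\tilde u)-\epsilon\big\{2\gamma^{(j)}(\tilde u)'a_-+\alpha^{(j)}(\tilde u)'(s_0+2\epsilon s_-)\big\}\Big].\tag{8}$$
It has weight $j$ in the five vectors, so different contributions cannot cancel.

For $j\geqslant3$, the coefficient of $\zeta^j$ must vanish, which gives $\lambda^{(j)}\equiv0$. The coefficient of $\zeta^{j-2}$ then vanishes only if $\xi^{(j)}\equiv0$. Hence $\xi^{(j)}\equiv0$ for $j\geqslant5$.

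Suppose that $\xi^{(4)}\not\equiv0$. Then $d=2$. By (7), the expression in braces in (8), with $j=4$, has zero derivative at $\epsilon=0$. Varying $s_-$ gives $\alpha^{(4)}\equiv0$. Varying $s_0$ and $a_-$ then shows that $\gamma^{(4)}$ is a cubic in $a$ alone, with a skew-symmetric Jacobian $J$. Differentiating $a'\gamma^{(4)}\equiv0$ and using Euler's identity gives
$$0=\gamma^{(4)}+J'a=\gamma^{(4)}-Ja=-2\gamma^{(4)},$$
a contradiction. Thus $\xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$.

*Step 3: parity.* Replacing $\mathbf v$ by $-\mathbf v$ shows that $(a,s,\gamma,\alpha)\mapsto(-a,s,-\gamma,\alpha)$ preserves admissibility. Since $\xi$ is unique up to a constant, only even or only odd values of $j$ occur. The odd case is (ii).

In the even case, $\xi=(Aa,c)$. Lemma 4(a) gives $\lambda=a'Aa+c's\not\equiv0$, so $d=2$. The constant term of $F$ is $2(a_+'Aa_--a_-'Aa_+)$, and (7) shows that $A$ is symmetric. $\square$

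**Proof of Theorem 2.** *Case* (i). Extend $A$ by zero on $\mathscr C^\perp$ and define $G$ by (2). Then $\lambda=\mathbf v'G(X)\mathbf v$, and the vector field is $G(X)\mathbf v-\lambda\mathbf v$. The values of $u$ at two orthogonal vectors can be chosen independently, and $\lambda$ is not constant. So $G(X)$ is not always a multiple of $I$.

Let $X$ be as in Lemma 4(b). Then $\mathbf v=\mathbf v(X)$ is an eigenvector of $G=G(X)$. Suppose that its eigenvalue $\lambda$ is neither the largest nor the smallest. There is then a real unit vector $\mathbf h\perp\mathbf v$ with $\mathbf h'G\mathbf h=\lambda$. For small $t\neq0$, put $\mathbf w=\mathbf v\cos t+\mathbf h\sin t$. The field at $\mathbf w$ is $\boldsymbol\rho=\sin t\,(G-\lambda I)\mathbf h$, which is orthogonal to both $\mathbf v$ and $\mathbf w$. With $\xi=(\gamma,\alpha)$ evaluated at $u(X,\mathbf w)$, define $X^*$ by
$$\mathbf m_h^*=\mathbf m_h-\frac{\gamma_h}{\|\xi\|^2}\boldsymbol\rho,\qquad D_h^*=D_h-\frac{\alpha_h}{\|\xi\|^2}(\boldsymbol\rho\mathbf w'+\mathbf w\boldsymbol\rho').$$
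Then $X^*-X=O(t)$, the two arrays agree on $\operatorname{span}(\mathbf v,\mathbf w)$, and $\mathbf w$ is a root at $X^*$. Local uniqueness gives $\mathbf v(X^*)=\mathbf w$, contrary to Lemma 1(a). Thus (a) holds on a dense subset of $\mathscr D_1$, and by continuity on all of it.

*Case* (ii). We claim that if $\mathbf w$ is a regular root at $X$, then the only roots are $\pm\mathbf w$. By Lemma 3, any other root $\mathbf v$ is orthogonal to $\mathbf w$. Form (6) in the plane of $\mathbf v$ and $\mathbf w$. It has only odd powers of $\zeta$, so by (7) it is a combination of $\zeta$ and $\zeta^{-1}$. It has four zeros and therefore vanishes identically. Hence the field at $\mathbf v^*=\mathbf v\cos t+\mathbf w\sin t$ is a vector $\boldsymbol\rho=O(t)$ orthogonal to the plane.

Add $\mu_h\boldsymbol\rho$ to $\mathbf m_h$ and $\boldsymbol\rho\mathbf k_h'+\mathbf k_h\boldsymbol\rho'$ to $D_h$, where the $\mathbf k_h$ lie in the plane, $\sum f_h\mu_h=0$ and $\sum f_h\mathbf k_h=\mathbf 0$. At a unit vector $\mathbf q$ of the plane, this leaves $u$ unchanged and adds to the field the vector
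$$\boldsymbol\rho\sum_h(\gamma_h\mu_h+\alpha_h\mathbf k_h'\mathbf q).$$

The two linear forms in $(\mu_h,\mathbf k_h)_h$ obtained from $\mathbf q=\mathbf v$ and $\mathbf q=\mathbf w$ are independent. Otherwise $\alpha$ would vanish at both roots and the two vectors $\gamma$ would be proportional. The root equations $\lambda\mathbf q=\sum\gamma_h\mathbf m_h$, with $\lambda\neq0$, would then make $\mathbf v$ and $\mathbf w$ parallel.

For small $t\ne0$, a change of order $t$ therefore makes $\mathbf v^*$ a root while $\mathbf w$ remains a regular root. Since $\mathbf w'\mathbf v^*=\sin t$, this contradicts Lemma 3 and proves the claim.

So the root is unique up to sign on a nonempty complex open set of arrays. By the two facts preceding Lemma 4, it is unique up to sign on a nonempty Zariski open set, on which $\mathbf w\mathbf w'$ is rational. Lemma 4(b) now gives (b). $\square$

**Proof of Theorem 3.** Permutations of the slices preserve admissibility. By uniqueness, $\xi(\pi u)=\chi(\pi)\,\pi\xi(u)$ for every permutation $\pi$, where $\chi$ is the trivial character or the sign. The permutations act irreducibly on $\mathscr C$, and $\dim\mathscr C\geqslant2$. In particular, $\mathscr C$ contains no invariant line.

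*Case* (ii) *is impossible.* The constant vector $\gamma^{(1)}$ must vanish, so $\xi=\xi^{(3)}$ and $\lambda\equiv0$. By Lemma 4(a), $\alpha$ is a nonzero linear function of $a$. Its range is invariant and hence equals $\mathscr C$. We can therefore choose real points $u=(a,s)$ and $u^*=(a^*,s^*)$ in $\mathscr O$ at which the values $\alpha$ and $\alpha^*$ are linearly independent. Choose $\kappa,\beta\in\mathscr C$ with
$$\alpha'\kappa=-\gamma'a^*,\qquad \alpha^{*\prime}\kappa=-\gamma^{*\prime}a,\qquad\alpha'\beta=1,\qquad\alpha^{*\prime}\beta=0 .$$

Let $\mathbf w=\mathbf e_1$ and $\mathbf v=(3\mathbf e_1+4\mathbf e_2)/5$. We prescribe $X$ on the basis $\mathbf w,\mathbf v,\mathbf e_3,\ldots,\mathbf e_p$. In the plane, set $u(X,\mathbf w)=u$, $u(X,\mathbf v)=u^*$ and $\mathbf v'D_h\mathbf w=\kappa_h$. For $j\geqslant3$, set
$$\mathbf e_j'\mathbf m_h=0,\qquad \mathbf e_j'D_h\mathbf w=0,\qquad\mathbf e_j'D_h\mathbf v=\beta_h1_{\{j=3\}} .$$
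Choose the remaining blocks $Z_h$ so that $\sum\alpha_hZ_h=\operatorname{diag}(0,I_{p-3})$.

Both $\mathbf v$ and $\mathbf w$ are then roots. In the basis $\mathbf e_2,\ldots,\mathbf e_p$, the variation of $\xi(u)$ affects only the first diagonal entry of the derivative at $\mathbf w$. That derivative is
$$\begin{pmatrix}*&5/4\\5/4&0\end{pmatrix}\oplus I_{p-3},$$
which is invertible. Since $\mathbf v'\mathbf w=3/5$, this contradicts Lemma 3.

*Case* (i). The absence of invariant lines gives $c=0$, so $A\ne0$. A symmetric form on $\mathscr C$ is determined by its quadratic values at the vectors $\mathbf e_h-\mathbf e_l$. If $\chi$ were the sign, the transposition of $h$ and $l$ would force each of these values to vanish. So $\chi$ is trivial, the values are all equal, and $A$ is a multiple of the identity. After rescaling, $\xi(u)=(a,0)$ and $G=H\Phi$.

*Proof of* (a). The matrix $\Phi$ is positive semidefinite and singular, since $p>H-1$. For $X$ as in Lemma 4(b), the proof of Theorem 2 shows that $\mathbf v(X)$ belongs to an extreme eigenvalue of $\Phi$. That eigenvalue is nonzero by Lemma 4(a), so it is the largest. Continuity extends this to all of $\mathscr D_1$.

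*Proof of* (b). Let $\mathbf v$ be a unit eigenvector of $\Phi$ with a nonzero eigenvalue, and put $u=u(X,\mathbf v)$. Then $a\neq0$ and $X\in\mathscr F(\mathbf v,u,(a,0))$. These affine spaces vary continuously with $u$ where $a\ne0$. So $X$ is a limit of points of such spaces with $u\in\mathscr O$. At each of these points $\mathbf v$ is an eigenvector of $M$, and hence it is an eigenvector of $M(X)$. $\square$
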